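# Optimality of ε-Steepest Descent among Local Methods for Linear Minimax Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The method of ε-steepest descent minimizes $\varphi=\max_i f_i$ by exact line search along the best common descent direction of the functions lying within ε of the maximum. It uses no momentum and stores no gradients. We show that it is nevertheless an accelerated method. Let the $f_i$ be affine and the normalization Euclidean. If ε is halved by Demjanov's test and never reset, the error after $k$ steps is $O(k^{-3/2})$, independently of the dimension and of the number of functions. If ε is reset at each step, as Demjanov proposed, the error can be of order $1/k$.

For an arbitrary norm, a suitable normalization gives the error $O(V_k/k^2)$, where $V_k$ is the largest expected norm of a $k$-step dyadic martingale with increments in the dual unit ball. On every class of spaces closed under $\ell_r$-powers for some $1<r\le\infty$, no randomized method that sees only the nearly active functions improves on this by more than an absolute constant. When the minimum value is known, ε-steepest descent is itself such a method. A Euclidean variant is given for smooth convex $f_i$.

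---

We study the minimization of

$$\varphi(y)=\max_{1\le i\le N}f_i(y),$$

first for affine $f_i$ (Sections 1–6) and then for smooth convex $f_i$ (Section 7). Demjanov [1] repaired steepest descent for this problem by treating every function within ε of the maximum as active, and proved that limit points are stationary. He gave no rate, and left open the choice of the parameters and of the normalization of directions [1, Remarks 6, 16, 17]. We ask how fast the method is, which normalization is best, and whether any other use of the nearly active functions could do better.

Estimating each step separately gives the error $O(1/k)$. Sections 2 and 3 improve this by showing that steps with the same tolerance cooperate. Section 4 constructs a normalization for any given norm, and Section 5 proves a matching lower bound in high powers of the space. Together these give the main result, Theorem 5. For Euclidean and $\ell_p$ norms, the same exponents were known, up to logarithms, for momentum methods; see Remark 2. Throughout we count steps and queries, not arithmetic operations.

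## 1. NOTATION

Let $E$ be a real normed space of finite positive dimension. We write $(v,y)$ for the value of a functional $v$ at $y$, and $\|v\|_*$ for its norm. Until Section 7,

$$f_i(y)=(a_i,y)+b_i .$$

We assume that $\varphi$ attains its minimum $\varphi^*$ on a set $Y^*$, and call $\Delta(y)=\varphi(y)-\varphi^*$ the *error* at $y$. The function $\varphi$ and an initial point $y_0$ form a *problem with parameters* $G,D$ if

$$\|a_i\|_*\le G\ \text{ for all } i,\qquad \operatorname{dist}(y,Y^*)\le D\ \text{ whenever }\ \varphi(y)\le\varphi(y_0). \tag{1.1}$$

The *gap* of $f_i$ at $y$ is $\varphi(y)-f_i(y)$. For a *tolerance* $\varepsilon>0$, let $R(y,\varepsilon)$ be the set of indices with gap at most ε. The *slope* is

$$\rho(y,\varepsilon)=-\min_{\|g\|\le1}\ \max_{i\in R(y,\varepsilon)}(a_i,g)=\min\big\{\|v\|_*\ \big|\ v\in\operatorname{conv}\{a_i\mid i\in R(y,\varepsilon)\}\big\}. \tag{1.2}$$

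The two expressions agree by the minimax theorem. The norm used in (1.2) is called the *normalization*.

Let $g$ and $v=\sum\lambda_ia_i$ attain the two minima. Since $(a_i,g)\le-\rho$ on $R(y,\varepsilon)$ and $(v,g)\ge-\rho$, we have

$$(a_i,g)=-\rho\quad\text{whenever }\lambda_i>0. \tag{1.3}$$

Evaluating $\sum\lambda_if_i\le\varphi$ at a point of $Y^*$ nearest to $y$ gives

$$\Delta(y)\le\varepsilon+\rho(y,\varepsilon)\operatorname{dist}(y,Y^*). \tag{1.4}$$

If $\rho(y,\varepsilon)>0$, an *ε-step* replaces $y$ by $y+\alpha g$, where $\alpha$ minimizes $\varphi(y+\alpha g)$ on $[0,\infty)$. Ties in the choice of $g$ and $\alpha$ may be broken arbitrarily.

Two sequences of numbers are attached to the norm. The first measures the flatness of its unit ball:

$$A_k=\sup_{\|g\|,\|h\|\le1}\ \frac{\|g-h\|}{\,1/k+1-\|(g+h)/2\|\,}. \tag{1.5}$$

It is nondecreasing in $k$, and $1\le A_k\le2k$. The second is

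$$V_k=\max\ \mathbf E\,\Big\|\sum_{i=1}^k\sigma_i\,u_i(\sigma_1,\dots,\sigma_{i-1})\Big\|_* . \tag{1.6}$$

Here the $\sigma_i$ are independent uniform signs, and the maximum is over all *trees*, that is, all systems of functions $u_i$ with values in the dual unit ball. This sequence is also nondecreasing, and $1\le V_k\le k$. The ratio $V_k/k$ is the sequential Rademacher complexity of [10]. It governs the rate of mirror descent, which uses one subgradient per step [11].

## 2. STEPS WITH A FIXED TOLERANCE

A step that gains little must be stopped by a function that was far from active. That function rises steeply, so it forces the next direction to turn. Every turn lowers the slope, and the slope cannot recover, because the functions that determine it remain nearly active.

**THEOREM 1.** *Let $x_0,\dots,x_k$ be obtained by $k\ge1$ successive ε-steps with the same ε. If $\varphi(x_0)-\varphi(x_k)<\varepsilon/2$, then*

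$$\rho(x_k,\varepsilon)\le\frac{3\,G A_k}{2k^2}.$$

*Proof.* We may assume $\rho(x_k,\varepsilon)>0$. Consider one of the steps, from $y$ to $y^+=y+\alpha g$. Put $I=R(y,\varepsilon)$ and $d=\varphi(y)-\varphi(y^+)$, so that $0<d<\varepsilon/2$. Let $\rho,\rho^+$ be the slopes and $g,g^+$ the directions at $y,y^+$.

(1) We first show that

$$d\ge\alpha\rho. \tag{2.1}$$

Suppose that some $f_j$ with $j\notin I$ equals $\varphi$ at $y+tg$, where $0\le t<\alpha$. Then

$$f_j(y+tg)\ge\varphi(y^+)>\varphi(y)-\varepsilon>f_j(y),$$

so $f_j$ increases along the ray. Hence $\varphi(y^+)\ge f_j(y^+)>\varphi(y+tg)$, contrary to the choice of $\alpha$. Thus $\varphi=\max_{i\in I}f_i$ on the segment, including its endpoint by continuity. Each of these functions decreases at a rate of at least $\rho$, which proves (2.1).

(2) Let $v=\sum\lambda_ia_i$ attain (1.2) at $y$. By (1.3), a function with $\lambda_i>0$ decreases by exactly $\alpha\rho$. By (2.1) its gap does not grow, so $i\in R(y^+,\varepsilon)$. It follows that $\rho^+\le\rho$ and $(v,g^+)\le-\rho^+$. Since $(v,g)=-\rho$ and $\|v\|_*=\rho$, we obtain

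$$1-\Big\|\frac{g+g^+}2\Big\|\le\frac{\rho-\rho^+}{2\rho}. \tag{2.2}$$

(3) As $\alpha$ is a minimizer, some $f_j$ with $f_j(y^+)=\varphi(y^+)$ has $(a_j,g)\ge0$. Then $j\notin I$, and

$$\alpha(a_j,g)=f_j(y^+)-f_j(y)>\varepsilon-d>\varepsilon/2 .$$

On the other hand $(a_j,g^+)\le0$, because $j\in R(y^+,\varepsilon)$. Therefore

$$\alpha\,G\,\|g-g^+\|>\varepsilon/2. \tag{2.3}$$

Now attach the index $l$ to the quantities at $x_l$. From (2.1)–(2.3) and (1.5),

$$\frac{\varepsilon}{2Gd_l}\le\frac{\|g_l-g_{l+1}\|}{\rho_l}\le\frac{A_k}{\rho_l}\Big(\frac1k+\frac{\rho_l-\rho_{l+1}}{2\rho_l}\Big)\le A_k\Big(\frac1{k\rho_k}+\frac1{2\rho_{l+1}}-\frac1{2\rho_l}\Big).$$

Sum over $0\le l<k$. The right side is at most $3A_k/(2\rho_k)$. Since $\sum d_l<\varepsilon/2$, the Cauchy–Schwarz inequality shows that the left side is at least $k^2/G$. ∎

## 3. TWO METHODS OF SUCCESSIVE APPROXIMATIONS

Both methods stop at a minimum point, and the sequence is then continued as a constant.

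*Method A.* Fix $\mu>0$ and an initial tolerance $\varepsilon\ge\Delta(y_0)$. At $y_l$, halve ε as many times as necessary to obtain

$$\rho(y_l,\varepsilon)\ge\mu\varepsilon. \tag{3.1}$$

Make an ε-step to $y_{l+1}$, and carry the current ε over to that point. By (1.4), the halving terminates if $y_l\notin Y^*$.

*Method B.* Suppose that $\varphi^*$ is known. At $y_l$, make an ε-step, where ε is the integer power of 2 with $2\varepsilon\le\Delta(y_l)<4\varepsilon$.

**THEOREM 2.** *For every problem with parameters $G,D$ and every $k\ge1$, Methods A and B satisfy*

$$\Delta(y_k)\le C\,\frac{GD\,A_k}{k^2}.$$

*For Method A the constant $C$ depends only on $\mu D$. For Method B it is absolute.*

*Proof.* In both methods the tolerances are nonincreasing and their ratios are powers of 2. Moreover, every step starts from a point $y$ with

$$\rho(y,\varepsilon)\ge\mu\varepsilon,\qquad\Delta(y)\le\beta\varepsilon. \tag{3.2}$$

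For Method B this follows from (1.4), with $\mu=1/D$ and $\beta=4$. For Method A it holds with $\beta=2(1+\mu D)$. Indeed, either ε is the initial tolerance, or (3.1) failed for $2\varepsilon$ at the present or an earlier point, and (1.4) applies there.

Among the first $k$ steps, consider those made with a given ε. Divide them into *rounds*, closing a round as soon as its total decrease reaches $\varepsilon/2$. By (3.2) there are at most $2\beta+1$ rounds, the last possibly incomplete.

If a round has $n+1\ge2$ steps, Theorem 1 applies to the first $n$ of them. Together with (3.2) it gives

$$n\le s(\varepsilon)\equiv\Big(\frac{3GA_k}{2\mu\varepsilon}\Big)^{1/2}.$$

Also $s(\varepsilon)\ge1$, since $\mu\varepsilon\le\rho\le G$. So every round has at most $2s(\varepsilon)$ steps.

Let ε now be the tolerance of the $k$-th step. Then

$$k\le2(2\beta+1)\,s(\varepsilon)\sum_{j\ge0}2^{-j/2}.$$

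Solving for ε, we find

$$\Delta(y_k)\le\beta\varepsilon\le70\,\beta(2\beta+1)^2\,\frac{GA_k}{\mu k^2}.\qquad∎$$

*Remark 1.* Method A is Method 2a of [1], except that the latter returns to the initial tolerance at every point. Theorem 6 shows that this difference matters. Tolerances that only decrease go back to Zoutendijk [2]; see also [3].

*Remark 2.* The closest earlier work concerns an oracle that minimizes a convex function over a small ball. Using the acceleration scheme of Monteiro and Svaiter [4], Carmon et al. [5] showed that the number of calls needed is, up to logarithms, the $2/3$ power of the ratio of the initial distance to the radius. This was applied to minimax problems in [6], and extended to $\ell_p$ and other uniformly convex settings in [7, 8]. The exponent $2/3$ also appears in the working-set method of Johnson and Guestrin [9] for strongly convex objectives.

All these methods maintain auxiliary sequences of points. The ball methods need less information per query than ours, and their bounds involve the initial distance in place of $D$. Theorem 2 obtains acceleration from the classical descent step alone, and without logarithms. Sections 4 and 5 determine the optimal rate for general norms, where it need not be a power of $k$.

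*Remark 3.* At the cost of logarithms, one fixed tolerance suffices. Replace the line search by the largest $\alpha$ with $\varphi(y+\alpha g)\le\varphi(y)-\alpha\rho$. Then $d=\alpha\rho$, so (2.2) holds at every step. The function $f_j$ that stops the step has $j\notin I$, so $\alpha[(a_j,g)+\rho]>\varepsilon$. Since $(a_j,g^+)\le-\rho^+$,

$$\varepsilon/\alpha\le G\|g-g^+\|+\rho-\rho^+.$$

Suppose that $\Delta(y_k)\ge2\varepsilon$, and put $\Lambda=\log(GD/\varepsilon)$. By (1.4), $\rho_l\ge\Delta(y_l)/(2D)$ for $l\le k$. Hence $\sum\alpha_l\le2D\Lambda$ and $\sum\varepsilon/\alpha_l\le GA_k(2+\Lambda/2)$. Multiplying these inequalities gives $k^2\varepsilon\le GDA_k\Lambda(4+\Lambda)$.

## 4. CHOICE OF THE NORMALIZATION

The normalization need not be the norm in which $G$ and $D$ are given. We show that a distortion by a factor of 2 makes $A_k$ at most a constant multiple of $V_k$. Renorming by martingales is due to Pisier [12], and renorming at a single scale was studied by Raja [13]. We give a direct proof of the form needed here.

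**THEOREM 3.** *For every norm $\|\cdot\|$ on $E$ and every $k\ge1$, there is a norm $|\cdot|$ such that*

$$2\|g\|\le|g|\le4\|g\|,\qquad A_k(|\cdot|)\le56\,V_k(\|\cdot\|).$$

*With the normalization $|\cdot|$, Method B satisfies $\Delta(y_k)\le C\,GDV_k/k^2$. Here $C$ is absolute, and $G,D,V_k$ refer to $\|\cdot\|$.*

*Proof.* Put $V=V_k$. For $0\le n\le k$ define

$$\Phi_n(v)=\max\ \mathbf E\,\Big\|v+\frac1V\sum_{i=1}^n\sigma_iu_i\Big\|_*,$$

the maximum being over trees of depth $n$. These functions are convex and even, and $\|v\|_*\le\Phi_n(v)\le\|v\|_*+1$. Joining two trees under a root $u$ with $\|u\|_*\le1$ gives

$$\Phi_n(v+u/V)+\Phi_n(v-u/V)\le2\Phi_{n+1}(v).$$

Since $\Phi_k-\Phi_0\le1$, the average $\Phi=k^{-1}\sum_{n=0}^{k-1}\Phi_n$ satisfies

$$\Phi(v+u/V)+\Phi(v-u/V)\le2\Phi(v)+2/k. \tag{4.1}$$

Let $\Psi(g)=\sup_v[(v,g)-\Phi(v)]$. This function is closed, convex and even. It lies between $-1$ and $0$ on the unit ball and is infinite outside it. Use $v+u/V$ in the definition of $\Psi(g)$ and $v-u/V$ in that of $\Psi(h)$. Applying (4.1) and taking the supremum over $u$ and $v$, we get

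$$\Psi(g)+\Psi(h)\ge2\Psi\Big(\frac{g+h}2\Big)+\frac{\|g-h\|}V-\frac2k. \tag{4.2}$$

Put $F(g)=4\|g\|+\Psi(g)$. The symmetric closed convex set $\{F\le1\}$ contains the ball of radius $1/4$ and lies in the ball of radius $1/2$. Let $|\cdot|$ be the norm having this set as its unit ball.

Suppose that $|g|,|h|\le1$, and put $w=(g+h)/2$ and $t=1-F(w)$. Then $0\le t\le2$, and (4.2) gives

$$\|g-h\|\le2V(t+1/k).$$

Since $\|2w\|\le1$, we have $F(2w)\le4$. For $\lambda=t/(3+t)$, convexity yields

$$F((1+\lambda)w)\le(1-\lambda)(1-t)+4\lambda=1 .$$

Thus $1-|w|\ge t/(3+2t)\ge t/7$, and

$$|g-h|\le8V(t+1/k)\le56V\,(1/k+1-|w|).$$

This is the bound on $A_k$. In the norm $|\cdot|$ the problem has parameters $G/2$ and $4D$, so the last assertion follows from Theorem 2. ∎

This normalization depends on $k$, and we make no claim about the cost of evaluating it. For the $\ell_p$ norms no renorming is needed (Section 6).

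## 5. A LOWER BOUND FOR ALL LOCAL METHODS

Fix a *margin* $\theta\ge0$. We call $f_i$ *visible* at $y$ if

$$\varphi(y)-f_i(y)\le\min\{\Delta(y),\Delta(y_0)\}+\theta. \tag{5.1}$$

On the initial level set this says that $f_i(y)\ge\varphi^*-\theta$. In particular, every function that exceeds the optimal value is visible there.

A *local method* is given the space, $y_0$, $G$, $D$ and $\varphi^*$. In each *query* it names a line. It receives the restriction of $\varphi$ to that line, and the coefficients of every $f_i$ that is visible at some point of the line. After its last query it outputs a point. It may use randomization and unlimited memory and computation.

Method B is local with margin 0, and $k$ of its steps take $k+1$ queries. One query also determines $\varphi$ on a prescribed ball of radius $\theta/(2G)$, so the model includes the ball oracles of that radius.

By $\ell_r^m(E)$ we denote $E^m$ with the norm $\|y\|=(m^{-1}\sum_t\|y^t\|^r)^{1/r}$, or $\max_t\|y^t\|$ if $r=\infty$.

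**THEOREM 4.** *Let $1<r\le\infty$ and $k\ge1$, and put*

$$\delta=\frac{GD\,V_{k+1}(E)}{240\,(k+1)^2}.$$

*The following holds for all sufficiently large $m$. For every local method on $\ell_r^m(E)$ with $k$ queries and margin $\theta\le\delta$, there is a problem with parameters $G,D$ on which its error exceeds $\delta$ with probability at least $3/4$.*

The proof uses a chain of differences as in [6], and hides its links by random signs as in [14]. The block argument in part (1) is taken from the theory of sequential complexities [10]. The links here are built from independent copies of an extremal tree, which allows the norm to be arbitrary.

*Proof.* By scaling, assume $G=1$ and $D=4$. Put $K=k+1$ and $\gamma=V_K/(6K)$. Then $\gamma\le1/6$ and $\gamma=10K\delta$.

(1) *Choice of a tree.* We claim that $V_{7K}\ge2V_K$. Divide $7K$ signs into blocks of seven, with sums $\xi_1,\dots,\xi_K$, and let $s_i=\operatorname{sign}\xi_i$. Take an extremal tree of depth $K$, and use its vector $u_i(s_1,\dots,s_{i-1})$ throughout the $i$-th block. The $|\xi_i|$ are independent of the $s_i$ and have mean $35/16>2$. Conditioning on the $s_i$ and applying Jensen's inequality proves the claim.

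Now take an extremal tree $(u_i)$ of depth $7K$. For each sign vector $\sigma$, choose $z(\sigma)$ in the unit ball of $E$ at which $\sum\sigma_iu_i$ attains its norm. The numbers $c_i=\mathbf E(\sigma_iu_i,z)$ have sum $V_{7K}$.

For any set $S$ of $K$ indices,

$$\sum_{i\in S}c_i\le\mathbf E\Big\|\sum_{i\in S}\sigma_iu_i\Big\|_*\le V_K,$$

as one sees by conditioning on the signs outside $S$. So the $6K$ smallest $c_i$ have sum at least $V_K$, and each of the $K$ largest is at least $\gamma$. Let these have indices $i_1<\dots<i_K$, and put $w_j=(\gamma/c_{i_j})\,\sigma_{i_j}u_{i_j}$. Then

$$\|w_j\|_*\le1,\qquad\mathbf E(w_j,z)=\gamma. \tag{5.2}$$

(2) *A random problem.* Let $\sigma^1,\dots,\sigma^m$ be independent copies of $\sigma$. For $y=(y^1,\dots,y^m)$ and $1\le j\le K$, put

$$U_0\equiv\gamma,\qquad U_j(y)=\frac1m\sum_{t=1}^m\big(w_j(\sigma^t),y^t\big),\qquad f_j=\frac{U_{j-1}-U_j}2 .$$

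Fix a finite subset $B$ of the dual unit ball of $\ell_r^m(E)$ with $\max_{b\in B}(b,y)\ge\|y\|/2$ for all $y$. Let $y_0=0$ and

$$\varphi(y)=\max\Big\{2\delta,\ \max_{b\in B}(b,y)-1,\ f_1(y),\dots,f_K(y)\Big\}.$$

All the gradients have norm at most 1, and $\varphi(0)=\gamma/2\le1/12$. The initial level set therefore lies in the ball of radius 3.

The point $Z=(z(\sigma^1),\dots,z(\sigma^m))$ has norm at most 1. By (5.2) and the law of large numbers, with probability tending to 1 as $m\to\infty$,

$$f_j(Z)\le2\delta\qquad(1\le j\le K). \tag{5.3}$$

In that event $\varphi^*=\varphi(Z)=2\delta$, and the problem has parameters $1,4$.

(3) *A simulated run.* Fix the random choices of the method and tell it that $\varphi^*=2\delta$. Answer its $j$-th query as if $f_{j+1},\dots,f_K$ were absent, using the value $2\delta$ for $\varphi^*$ in (5.1). Let $S_j$ be the linear span of the $j$-th line for $j\le k$, and let $S_K$ be the span of the output. Then $\dim S_j\le2$, and $S_j$ depends only on the signs $\sigma_i^t$ with $i<i_j$.

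Let $l\ge j$, and condition on all signs $\sigma_i^t$ with $i<i_l$. The space $S_j$ is then fixed. For a unit vector $y\in S_j$, the variable $U_l(y)$ has mean zero and variance at most

$$m^{-2}\sum_t\|y^t\|^2\le m^{-1}\max_t\|y^t\|\le m^{1/r-1}.$$

Choose an Auerbach basis of $S_j$, that is, a basis of unit vectors whose coordinate functionals have norm 1. Apply Chebyshev's inequality to its elements. With probability tending to 1 as $m\to\infty$, uniformly in the method,

$$|U_l(y)|\le\tfrac14\delta\|y\|\qquad(y\in S_j,\ \ 1\le j\le l\le K). \tag{5.4}$$

(4) *The true run.* Assume (5.3) and (5.4). If $f_l$ is visible at $y$, then (5.1) gives

$$f_l(y)\ge\delta+\max\{0,\ \varphi(y)-\varphi(0)\}\ge\delta+\max\{0,\ \|y\|/2-13/12\}>\tfrac14\delta\|y\|.$$

The last inequality is checked separately for $\|y\|\le3$ and $\|y\|>3$, using $\delta\le1/60$. By (5.4), no $f_l$ with $l>j$ is visible on the $j$-th line, and in particular none is active there. By induction on $j$, the true run coincides with the simulated one.

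Let $y$ be the output. If $\|y\|>3$, then $\varphi(y)>1/2>3\delta$. Otherwise (5.4) gives

$$\varphi(y)\ge\frac1K\sum_{j=1}^Kf_j(y)=\frac{\gamma-U_K(y)}{2K}\ge\frac{10K\delta-\delta}{2K}>3\delta .$$

In both cases $\Delta(y)>\delta$.

For large $m$, the events (5.3) and (5.4) hold together with probability at least $3/4$, whatever the random choices of the method. Averaging over those choices gives a fixed problem with the required property. ∎

Call a class $\mathcal X$ of finite-dimensional normed spaces *closed under $\ell_r$-powers* if, with each $E$, it contains every $\ell_r^m(E)$ up to isometry. Every space belongs to such a class. Some condition of this kind is necessary, since in a fixed dimension cutting-plane methods converge geometrically.

Put $V_k(\mathcal X)=\sup_{E\in\mathcal X}V_k(E)$. Let $e_k(\mathcal X)$ be the infimum of the numbers $\delta$ with the following property. On each $E\in\mathcal X$, some local method with $k$ queries and margin 0 has error at most $\delta$, with probability at least $1/2$, on every problem with parameters $G,D$.

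**THEOREM 5.** *Let $\mathcal X$ be closed under $\ell_r$-powers for some $1<r\le\infty$. Then for all $k\ge2$,*

$$\frac1{540}\cdot\frac{GD\,V_k(\mathcal X)}{k^2}\ \le\ e_k(\mathcal X)\ \le\ C\,\frac{GD\,V_k(\mathcal X)}{k^2},$$

*where $C$ is absolute. The upper bound is attained by Method B with the normalization of Theorem 3.*

*Proof.* For the upper bound, apply Theorem 3 with $k-1$ steps. For the lower bound, apply Theorem 4 to each $E\in\mathcal X$. In both cases use the monotonicity of $V_k$. ∎

## 6. SOME SPECIAL CASES

Consider the spaces $\ell_p^n$, $n\ge1$, where $1<p<\infty$, and put $q=\max\{2,p\}$. By the uniform convexity of $\ell_p$ [15], there is $c_p>0$ such that

$$1-\|(g+h)/2\|\ge c_p\|g-h\|^q\qquad(\|g\|,\|h\|\le1).$$

Since $t^{1/q}\le k^{1-1/q}(t+1/k)$ for $t\ge0$, this gives $A_k\le c_p^{-1/q}k^{1-1/q}$.

Conversely, taking distinct coordinate functionals in (1.6) gives $V_k\ge k^{1-1/p}$ when $n\ge k$. Taking one fixed unit functional gives $V_k\ge\sqrt{k/3}$. Hence the optimal error of local methods on these spaces is of order

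$$GD\,k^{-1-1/q},$$

with constants depending only on $p$. Method B attains this order for every $k$, with the $\ell_p$ norm itself as normalization. Method A satisfies the same upper bound, with a constant depending also on $\mu D$. In the Euclidean case the order is $k^{-3/2}$. For $p=\infty$ the same argument, with $A_k\le2k$, gives the order $1/k$, so no acceleration is possible.

We next show that raising the tolerance can destroy the acceleration. Method 2a of [1] restarts the halving in (3.1) from the initial tolerance at every point. Method 2 of [1] takes as tolerance the largest gap, possibly 0, that satisfies (3.1).

**THEOREM 6.** *Let $\mu=1$, and let the initial tolerance of Method 2a be 1. For every $k\ge2$ there is a problem in the Euclidean plane, with $N=5$, $G=2$ and $D=5/2$, on which Methods 2 and 2a of* [1] *both have $\Delta(y_k)>1/(72k)$.*

*Proof.* Let $\zeta$ be the power of 2 with $1/(72k)<\zeta\le1/(36k)$. Write $y=(x,t)$, and put

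$$e=(1,0),\qquad c=\zeta\big(\tfrac13,-\tfrac32\big),\qquad c'=-\zeta\big(\tfrac35,\tfrac45\big).$$

Thus $(c,c')=\|c'\|^2=\zeta^2<\|c\|^2$. Take $y_0=(-\zeta,0)$ and

$$f_1=(c,y),\quad f_2=f_1+x-\zeta,\quad f_3=f_1-x-\zeta,\quad f_4=(c',y)-\zeta,\quad f_5=-2\zeta .$$

We have $\varphi(y_0)<0$, and increasing $t$ by $5/2$ lowers each of $f_1,\dots,f_4$ by at least $2\zeta$. So $\varphi^*=-2\zeta$, and the parameters are as stated.

In the rectangle $|x|\le\zeta$, $0\le t\le1/4$, we have $\varphi=f_1$ and $\Delta>\zeta$. The gap of $f_4$ there is

$$\zeta\big(1+\tfrac{14}{15}x-\tfrac7{10}t\big).$$

It is less than $\zeta$ at $y_0$ and does not increase along $-c$ or $-c'$. We verify by induction that the iterates alternate between the sides $x=\pm\zeta$.

On the side $x=-\zeta$, the functions with gap at most $\zeta$ are $f_1,f_3,f_4$. The shortest vector in the convex hull of $c,\ c-e,\ c'$ is $c'$, of length $\zeta$. Test (3.1) holds for the tolerance $\zeta$ and fails for all larger ones. Both methods therefore move along $-c'$ until $f_2$ stops them at $x=\zeta$. This increases $t$ by $8\zeta/3$.

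On the side $x=\zeta$, the functions $f_1,f_2$ are active. The next smallest gap is that of $f_4$, and it is at least $0.825\,\zeta$. For $\lambda=3\zeta/5$,

$$\|(1-\lambda)c'+\lambda(c+e)\|\le0.8\,\zeta+0.7\,\zeta^2<0.825\,\zeta .$$

So (3.1) fails for every tolerance that admits $f_4$, and both methods use only $f_1,f_2$. They move along $-c$ until $f_3$ stops them at $x=-\zeta$. This increases $t$ by $9\zeta$.

Since $9\zeta k\le1/4$, the first $k$ steps remain in the rectangle. ∎

## 7. SMOOTH CONVEX FUNCTIONS

Let $E$ be Euclidean, and let the $f_i$ be convex with $L$-Lipschitz gradients on $E$, where $L>0$. Suppose that $\|\nabla f_i\|\le G$ on the initial level set, and keep the meaning of $D$. With $a_i=\nabla f_i(y)$, formulas (1.2)–(1.4) remain valid, and $g=-v/\rho$.

Curvature can now push a function out of the nearly active set. To prevent this, we let the tolerance grow slightly within each round.

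*Method C.* Let $\bar\varphi$ be the value of $\varphi$ at the start of the current round. At $y$, compute $\rho$ and $g$ with the tolerance

$$\tau=\varepsilon+\bar\varphi-\varphi(y),$$

and minimize $\varphi(y+\alpha g)$ over $0\le\alpha\le\rho/L$. The number ε is controlled as in Method A, using this $\rho$ in (3.1), or as in Method B. A new round starts whenever ε changes or $\bar\varphi-\varphi(y)\ge\varepsilon/2$. Thus $\varepsilon\le\tau<3\varepsilon/2$.

**THEOREM 7.** *Let $0<\delta<\Delta(y_0)$.*

1) *With the rule of Method A, Method C reaches an error at most $\delta$ within*

$$C\Big[\Big(\frac{GD}\delta\Big)^{2/3}+\frac{LD^2}\delta\Big]$$

*steps, where $C$ depends only on $\mu D$.*

2) *Suppose that $\Delta(y)\ge\frac\kappa2\operatorname{dist}(y,Y^*)^2$ on the initial level set, where $\kappa>0$. With the rule of Method B, it does so within*

$$C\Big[\Big(\frac{G^2}{\kappa\delta}\Big)^{1/3}+\frac L\kappa\log\frac{2\Delta(y_0)}\delta\Big]$$

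*steps, where $C$ is absolute.*

*Proof.* Consider a step that is not the last of its round. Use the notation of Theorem 1, with $I=R(y,\tau)$. A convex function that has risen along a ray continues to rise. The argument for (2.1) therefore shows that $\varphi=\max_{i\in I}f_i$ on the segment, and

$$d\ge\alpha\rho-L\alpha^2/2\ge\alpha\rho/2. \tag{7.1}$$

If $\lambda_i>0$, convexity and (1.3) give

$$f_i(y^+)\ge f_i(y)-\alpha\rho\ge\varphi(y^+)-(\tau+d).$$

As $\tau+d$ is the next tolerance, the vector $v'=\sum\lambda_i\nabla f_i(y^+)$ lies in the next convex hull. The shortest vector $v^+$ of that hull thus satisfies

$$\|v^+\|^2\le\|v'\|^2-\|v'-v^+\|^2 .$$

The function $\sum\lambda_if_i$ is convex with $L$-Lipschitz gradient, so $(v'-v,\alpha g)\ge\|v'-v\|^2/L$ [16, Theorem 2.1.5]. Since $\alpha\le\rho/L$, this gives $(v-v',v)\ge\|v-v'\|^2$, and hence

$$\|v'\|^2\le\|v\|^2-\|v-v'\|^2 .$$

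Adding the last two displayed inequalities, we obtain

$$\rho^2-(\rho^+)^2\ge\tfrac12\|v-v^+\|^2. \tag{7.2}$$

In particular, the slopes do not increase within a round.

If $\alpha=\rho/L$, then $d\ge\rho^2/(2L)$ by (7.1). If $\alpha<\rho/L$, some $f_j$ active at $y^+$ has a gradient $a$ there with $(a,g)\ge0$. Then $j\notin I$, because for $i\in I$ the derivative along $g$ is at most $-\rho+L\alpha<0$. By convexity,

$$\alpha(a,g)\ge f_j(y^+)-f_j(y)>\varepsilon/2 .$$

Since $(a,v^+)\ge0$, we get $G\|v^+-v\|\ge\rho\varepsilon/(2\alpha)\ge\rho^2\varepsilon/(4d)$. Then (7.2) yields

$$\frac1{(\rho^+)^2}-\frac1{\rho^2}\ge\frac{\varepsilon^2}{32\,G^2d^2}. \tag{7.3}$$

Suppose that every step of the round has slope at least $s>0$. Apart from the last step, the decreases sum to less than $\varepsilon/2$. So at most $L\varepsilon/s^2$ of these steps have $\alpha=\rho/L$. If $n$ of them have $\alpha<\rho/L$, summing (7.3) and using the convexity of $d^{-2}$ gives $n^3/(8G^2)\le s^{-2}$. As $s\le G$, the whole round has at most

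$$3(G/s)^{2/3}+L\varepsilon/s^2 \tag{7.4}$$

steps.

In case 1), take $s=\mu\varepsilon$. As in Theorem 2, every step starts with $\Delta\le\beta\varepsilon$, now with $\beta=3+2\mu D$. In case 2), take $\beta=4$. Then $\operatorname{dist}(y,Y^*)\le\sqrt{8\varepsilon/\kappa}$, and (1.4) permits $s=\sqrt{\kappa\varepsilon/32}$.

In both cases each value of ε has at most $2\beta+1$ rounds, and $\varepsilon>\delta/\beta$ as long as the error exceeds $\delta$. Summing (7.4) over these values of ε proves the theorem. ∎

*Remark 4.* Case 2) gives the error $O(k^{-3})$ for strongly convex smooth $f_i$ with known $\varphi^*$, using only the current gradients of nearly active functions. We do not claim that the terms containing $L$ are optimal. Methods that linearize all $N$ functions at every step, such as those in [16, Section 2.3] and the hypodifferential descent of [17], are not local in the sense of Section 5, and Theorem 4 does not apply to them.
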